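# Penalty Schedules for Row-wise Fusion: A Sharp Convergence Theory for Linearized ADMM with Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study RowFed, the federated linearized ADMM that Zhou, Li and Zheng (2025) proposed for row-wise fusion. Its regularizer is nonconvex and nonpolyhedral, its difference operator is not surjective, and absent clients do not move. We determine which penalty schedules make the method work. Under full participation, a nondecreasing schedule with a large enough initial value approaches stationarity on every data set if and only if $\rho_t\to\infty$ and $\sum_t1/\rho_t=\infty$. Both the constant and the geometric schedule therefore fail. Under random participation with probability above $1/3$, polynomial schedules with exponent in $(1/2,1]$ make the entire sequence of estimates converge almost surely on every data set. For any smooth loss, weakly convex Lipschitz regularizer and linear operator, with gradients bounded along the iterates, the unmodified method reaches a Moreau-envelope gradient of size $\epsilon$ in $O(\epsilon^{-3})$ rounds. In this general class the exponent is optimal among constant penalties, and $1/3$ is the exact participation threshold for controlling the KKT residual with small steps.

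**Key words:** Personalized federated learning, Row-wise fusion, Nonconvex ADMM, Penalty schedule, Partial participation

## 1. Introduction

Concave fusion penalties estimate unit-specific coefficients and their groups in a single optimization problem. Since Ma and Huang (2017), they have usually been computed by the alternating direction method of multipliers (ADMM). Their statistical theory concerns local minimizers, so it is useful only if the algorithm at least finds stationary points.

Zhou et al. (2025) brought this approach to federated multivariate regression. Their sparse row-wise fusion (SROF) estimator groups the clients separately for each covariate. Their algorithm, RowFed, is a linearized ADMM in which a random subset of clients takes one gradient step per round. Their Theorem 1 asserts subsequential convergence to a stationary point when the ADMM penalty grows geometrically. However, the step sizes are then summable, and the iterates can stop at a nonstationary point (Section 4.1). The obvious remedy is a large constant penalty. We show that this fails too, already with two clients, one covariate and two responses. This paper identifies the schedules between these extremes that succeed.

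**Challenge.** The standard analysis of nonconvex ADMM bounds the change in the multiplier by the change in the primal variables. This step needs a surjective constraint operator, whereas pairwise differences are linearly dependent. Error bounds for polyhedral problems do not cover Euclidean row norms. One can treat ADMM as a subgradient method and follow the Moreau envelope, but that loses a term of order $\rho_t^{-2}$ per round. We instead follow the Moreau envelope of a problem whose constraint is shifted by a small multiple of the current multiplier. The shift cancels the multiplier term that cannot otherwise be controlled, and the loss falls to $\rho_t^{-3}$.

**Our Contributions.**

1. **Complexity of the unmodified method.** Linearized ADMM with random participation needs $O(\epsilon^{-3})$ rounds, with no smoothing, inner loop or rank condition (Theorem 1).
2. **Convergence on every data set.** The whole sequence of RowFed estimates converges almost surely (Theorem 2). We assume no strict complementarity, genericity, coercivity or boundedness of the iterates. Clients may have fewer observations than covariates.
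3. **A characterization of schedules.** The conditions $\rho_t\to\infty$ and $\sum_t1/\rho_t=\infty$ are necessary and sufficient (Theorem 3).
4. **Matching limits.** In the general class, the exponent $3$ is optimal for constant penalties, and the participation threshold $1/3$ cannot be lowered (Theorem 4).

### 1.1. Related Work and Our Distinctions

**Nonconvex ADMM.** Li and Pong (2015) and Wang et al. (2019) prove convergence under surjectivity or range conditions, which fail for fusion. Zhang and Luo (2022) treat polyhedral constraints by adding an averaged proximal center to the algorithm. Our proof uses a similar averaging step, but only in the analysis. Barber and Sidky (2024) assume restricted strong convexity, and Xie et al. (2026) give a local theory. The preprint *Fixed-Parameter ADMM for Nonconvex Nonsmooth Optimization* (2026) contains a nonconvergence example for fixed parameters with a specially constructed objective. Our example is an ordinary SROF problem with a unique stationary point, and it persists on an open set of responses.

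**Growing penalties and complexity.** The condition $\sum_t1/\rho_t=\infty$ appears in Lin et al. (2010) for a convex problem. Böhm and Wright (2021) and Yuan (2024) obtain $O(\epsilon^{-3})$ bounds by smoothing the regularizer. Their criteria allow a constraint violation of size $\epsilon$, which in general controls the Moreau-envelope gradient only to order $\sqrt\epsilon$. For the stronger criterion used here, subgradient methods give $O(\epsilon^{-4})$ (Davis and Drusvyatskiy 2019), and methods with accelerated inner loops give $\tilde O(\epsilon^{-3})$ (Drusvyatskiy and Paquette 2019, Thekumparampil et al. 2019). Theorem 1 attains the latter order without logarithms, in a single loop, and under partial participation.

**Random participation.** Convex randomized primal-dual methods rescale the extrapolation or the dual step by the sampling probability (Chambolle et al. 2018, Gao et al. 2019). RowFed does neither, and we determine when this is harmless. Our use of the Łojasiewicz inequality under noise follows the approach of Tadić (2015). Our instability proof uses the logarithmic-energy method of Khasminskii (1967).

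## 2. Problem Formulation

### 2.1. Model

Client $m\in\{1,\dots,M\}$ holds $X_m\in\mathbb R^{n_m\times p}$ and $Y_m\in\mathbb R^{n_m\times q}$. Writing $\Theta_{m(j)}$ for row $j$ of $\Theta_m\in\mathbb R^{p\times q}$, the SROF objective is
$$
\frac1{2M}\sum_m\|Y_m-X_m\Theta_m\|^2+\sum_{m,j}p_{\lambda_1}(\|\Theta_{m(j)}\|)+\sum_{m<m'}\sum_jp_{\lambda_2}(\|\Theta_{m(j)}-\Theta_{m'(j)}\|).\tag{1}
$$
Here $p_\lambda$ is SCAD or MCP. For MCP, $p_\lambda'(t)=(\lambda-\kappa t)_+$.

Stack the matrices $\Theta_m$ into $x$, and let $Ax$ list all their rows and pairwise row differences. Then $\|A\|^2\le M+1$, and (1) has the form
$$
F(x)=f(x)+h(Ax).
$$
We work with any such problem that satisfies the following condition.

**(C1)** The function $f\ge0$ has an $L$-Lipschitz gradient, with $L>0$. The function $h\ge0$ is $\Lambda$-Lipschitz, and $h+\frac\kappa2\|\cdot\|^2$ is convex. The operator satisfies $\|A\|\le\sigma$.

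SROF satisfies (C1), because $p_\lambda(t)+\kappa t^2/2$ is convex and nondecreasing for the appropriate $\kappa$.

### 2.2. Background on Stationarity

A point is stationary if $0\in\partial F(x)=\nabla f(x)+A^\top\partial h(Ax)$. Put $\ell=L+\kappa\sigma^2$ and $\mu=1/(4\ell)$. The Moreau envelope is
$$
F_\mu(x)=\min_u\Big\{F(u)+\frac1{2\mu}\|u-x\|^2\Big\}.
$$
The minimizer $\hat x$ is unique and Lipschitz in $x$, and $\nabla F_\mu(x)=(x-\hat x)/\mu\in\partial F(\hat x)$ (see Davis and Drusvyatskiy 2019). Thus $\nabla F_\mu$ is Lipschitz and vanishes exactly at stationary points. If $\|\nabla F_\mu(x)\|\le\epsilon$, then $x$ is within $\mu\epsilon$ of a point with a subgradient of norm at most $\epsilon$.

## 3. The RowFed Algorithm and Its Convergence

**Notation.** Norms are Euclidean or Frobenius, except for the operator norm $\|A\|$. We write $\mathbb E_t$ for expectation given the history before the clients of round $t$ are selected.

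### 3.1. Details of the Algorithm

Fix a nondecreasing schedule $(\rho_t)$, step sizes $\eta_t=a/\rho_t$ and a parameter $\omega\ge1$. Start from any $(x_0,\gamma_{-1})$, enlarging $\Lambda$ if necessary so that $\|\gamma_{-1}\|\le\Lambda$.

> **Algorithm 1.** For $t=0,1,\dots$
>
> *Server:*
> $$\phi_t=\arg\min_\phi\Big\{h(\phi)+\frac{\rho_t}2\|Ax_t+\gamma_{t-1}/\rho_t-\phi\|^2\Big\},\quad d_t=\rho_t(Ax_t-\phi_t),\quad\gamma_t=\gamma_{t-1}+d_t.$$
> *Selected clients:*
> $$x_{t+1}=x_t-\eta_tS_t\,(g_t+\omega A^\top d_t),\qquad g_t=\nabla f(x_t)+A^\top\gamma_t.$$

Here $S_t$ is the projection onto the blocks of the selected clients. We assume $\mathbb E_tS_t=rI$, so each client is selected with probability $r$. Selections within a round may be arbitrarily dependent.

RowFed is the case $\omega=1$, in which the client step minimizes the linearized surrogate of Zhou et al. (2025). We raise the penalty at the start of a round. The choice $\omega=1/r$ corresponds to the extrapolation of Chambolle et al. (2018).

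The server step gives $\gamma_t\in\partial h(\phi_t)$, so $\|\gamma_t\|\le\Lambda$. We track the envelope gradient and a KKT residual:
$$
D_t=\|\nabla F_\mu(x_t)\|,\qquad R_t^2=\|g_t\|^2+\|d_t\|^2 .
$$

### 3.2. RowFed Convergence Analysis

We need two further conditions.

**(C2)** $\|\nabla f(x_t)\|\le G$ for all $t$, for a deterministic $G$.

**(C3)** $\delta:=\min\{1,(2\omega+1)r-1\}>0$, $\ a\sigma^2\le\delta^2/(40\omega^2)$, and $\rho_0\ge\max\{2\kappa,4a\ell\}$.

For RowFed, $\delta>0$ means $r>1/3$. With $\omega=1/r$, every $r>0$ is allowed. For SROF, (C2) follows from (C3) by Lemma 3.

**Theorem 1 (Complexity).** *Under (C1)–(C3), there is a constant $C$, depending only on $(L,\kappa,\Lambda,G,\sigma,a,r,\omega)$, such that for all $T$*
$$
\sum_{t<T}\mathbb E\Big[\frac{D_t^2}{\rho_t}+\frac{R_t^2}{\rho_t^2}\Big]\le C\Big(1+F(x_0)+\sum_{t<T}\frac{(1+\rho_{t+1}-\rho_t)^2}{\rho_t^3}\Big).
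$$

For a constant penalty $\rho$, this gives
$$
\frac1T\sum_{t<T}\mathbb ED_t^2\lesssim\frac\rho T+\frac1{\rho^2},\qquad\frac1T\sum_{t<T}\mathbb ER_t^2\lesssim\frac{\rho^2}T+\frac1\rho.\tag{2}
$$
With $\rho\asymp T^{1/3}$, a uniformly chosen iterate has $\mathbb ED_t^2\le\epsilon^2$ after $T=O(\epsilon^{-3})$ rounds. The schedule $\rho_t=\rho_0(t+1)^{1/3}$ achieves this up to a logarithmic factor without knowing $T$.

**Theorem 2 (Convergence on every data set).** *Consider any SROF problem and any starting point. Assume (C3), and let $\rho_t=\rho_0(t+1)^\alpha$ with $1/2<\alpha\le1$. Then $x_t$ converges almost surely to a stationary point of (1).*

## 4. Sharpness: Schedules, Rates and Participation

### 4.1. Which Schedules Work

In this subsection $r=\omega=1$, the penalty is MCP with concavity $\kappa$, and $a=\bar a/(M+1)$ for a fixed $\bar a\in(0,1/40]$. Call a schedule *universal* if $D_t\to0$ for every SROF problem and every starting point.

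**Theorem 3 (Characterization).** *A nondecreasing schedule with $\rho_0\ge250\kappa$ is universal if and only if*
$$
\rho_t\to\infty\qquad\text{and}\qquad\sum_t1/\rho_t=\infty .
$$
*Moreover, for every bounded such schedule there are a design with $M=2$, $p=1$, $q=2$, tuning parameters, and a nonempty open set of responses with the following property. The objective has exactly one stationary point, which is its global minimizer, yet $D_t\not\to0$ from almost every start in a neighborhood of the corresponding KKT pair.*

In the counterexample, the two coefficient rows and the origin form a small, thin triangle. The curvature of the Euclidean norm makes this configuration a strict minimizer. ADMM sees that curvature only through the multipliers, and they turn too slowly to offset the concavity of the penalty.

**The geometric schedule.** Take $M=p=q=1$, $f(x)=(x-0.1)^2/2$, and MCP with $\lambda=1$ and $\kappa=1/3$. The objective is strictly convex with minimizer $0$. Start at the local estimate $x_0=0.1$ with a zero multiplier. The initial objective is below $\lambda^2/2$, so the displayed hypothesis of Theorem 1 in Zhou et al. (2025) holds for large $\rho_0$. Under a geometric schedule the total movement is $O(\sum_t\eta_t)=O(1/\rho_0)$. For large $\rho_0$ the limit is therefore not stationary.

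### 4.2. The Rate and the Participation Threshold

**Theorem 4 (Lower bounds).** *Consider constant penalties and problems satisfying (C1) and (C2) with $L=\Lambda=G=\sigma=1$ and $\kappa=0$.*

*(a) Let $r=\omega=1$ and $a\le1/40$. For every $\rho\ge1$ and $T$, some scalar problem and starting point with $F(x_0)\le2$ satisfy*
$$
\frac1T\sum_{t<T}D_t^2\ge c_a\max\{\min(1,\rho/T),\ \rho^{-2}\}\ge c_aT^{-2/3},
$$
*where $c_a>0$ depends only on $a$.*

*(b) Let $(2\omega+1)r<1$, with clients selected independently. There is a convex problem with the following property. For every sufficiently small $a$ there is $c>0$ such that, for every $\rho>0$ and every start with $x_0\ne0$,*
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb ER_t^2\ge c .
$$

For the RowFed update with small $a$, the long-run mean of $R_t^2$ is thus $O(1/\rho)$ when $r>1/3$, by (2). When $r<1/3$, it can remain bounded away from zero however large the penalty is.

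## 5. Conclusions

A penalty schedule that works for all row-wise fusion problems must be unbounded, and its reciprocals must not be summable. With suitable polynomial schedules, unmodified RowFed converges on every data set and needs $\tilde O(\epsilon^{-3})$ rounds. The two guarantees use different exponents. When participation is at most one third, multiplying the extrapolation term by $1/r$ restores both.

The results concern stationarity and do not identify the limit with the oracle estimator. The data in Theorem 3 depend on $\sup_t\rho_t$, so the theorem does not exclude a constant penalty chosen separately for each data set. The examples in Theorem 4 use general operators, and the complete-graph operator of SROF may permit a faster rate or a lower threshold.

## References

Barber RF, Sidky EY (2024) Convergence for nonconvex ADMM, with applications to CT imaging. *J. Mach. Learn. Res.* 25.

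Böhm A, Wright SJ (2021) Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.* 188.

Bolte J, Daniilidis A, Lewis A (2007) The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17.

Chambolle A, Ehrhardt MJ, Richtárik P, Schönlieb CB (2018) Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.* 28.

Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.

Drusvyatskiy D, Paquette C (2019) Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178.

*Fixed-Parameter ADMM for Nonconvex Nonsmooth Optimization* (2026) arXiv:2612.33172.

Gao X, Xu Y, Zhang S (2019) Randomized primal-dual proximal block coordinate updates. *J. Oper. Res. Soc. China* 7.

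Khasminskii RZ (1967) Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.* 12.

Li G, Pong TK (2015) Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25.

Lin Z, Chen M, Ma Y (2010) The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Amer. Statist. Assoc.* 112.

Tadić VB (2015) Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125.

Thekumparampil KK, Jain P, Netrapalli P, Oh S (2019) Efficient algorithms for smooth minimax optimization. *NeurIPS*.

Wang Y, Yin W, Zeng J (2019) Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78.

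Xie X, Yang L, Li Q (2026) Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.

Yuan G (2024) ADMM for nonconvex optimization under minimal continuity assumption. arXiv:2405.03233.

Zhang J, Luo ZQ (2022) A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. *SIAM J. Optim.* 32.

Zhou R, Li L, Zheng Z (2025) Row-wise fusion regularization: An interpretable personalized federated learning framework in large-scale scenarios. arXiv:2510.14413.

---

# Appendix

## A. Proof of Theorem 1

In this section $c$, $C$ and $O(\cdot)$ depend only on the parameters listed in Theorem 1. We often omit the index $t$, and write $x^+=x_{t+1}$ and $\gamma^-=\gamma_{t-1}$. Set
$$
b=A^\top d,\quad v=g+\omega b,\quad\theta=r\eta/\mu\le1,\quad\nu=\eta^2+\eta-\eta^+,\quad\chi=1-\delta/2 .
$$
The vectors $\gamma,d,g,b,v$ are all $O(1)$. Let
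$$
\mathcal L_\rho(x,\phi,\gamma)=f(x)+h(\phi)+\langle\gamma,Ax-\phi\rangle+\frac\rho2\|Ax-\phi\|^2,
$$
and define
$$
y=x+r\omega\eta\,(g-b),\qquad Q=\min_{\phi'}\mathcal L_\rho(x,\phi',\gamma^-)=\mathcal L_\rho(x,\phi,\gamma^-).
$$
Since $Ax-\phi=d/\rho$, we have $Q=F(x)+O(\eta)$.

### A.1. One Round

**Lemma 1.** *Put*
$$
B_1=r\|g\|^2-2r\omega\langle g,g-b\rangle+(1-r)\|v\|^2,\qquad B_2=\frac{\|d\|^2}a-r\langle g+b,v\rangle+\frac{ra\sigma^2}2\|v\|^2 .
$$
*For every $u$ determined before the selection in round $t$,*
$$
\frac{\mathbb E_t\|y^+-u\|^2-\|y-u\|^2}{2\mu}=-\theta\langle g,x-u\rangle+\frac{\theta\eta}2B_1+O\big((\|x-u\|+\eta)\nu\big).\tag{3}
$$
*Furthermore,*
$$
\mathbb E_tQ^+\le Q+\eta B_2+O(\nu),\tag{4}
$$
$$
B:=B_1+\chi B_2-\frac{\|d\|^2}a\le-\frac\delta4\Big(\|g\|^2+\frac{\|d\|^2}a\Big).\tag{5}
$$

*Proof.* We have $g^+-b^+=\nabla f(x^+)+A^\top\gamma=g+O(\eta)$. Hence
$$
y^+=y-r\eta g-\eta(S-rI)v+O(\nu).
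$$
The vector $(S-rI)v$ has conditional mean zero and mean square $r(1-r)\|v\|^2$. Expanding the square and substituting the definition of $y$ gives (3).

For (4), write the minimizer of $\mathcal L_\rho(x^+,\cdot,\gamma)$ as $Ax^+-d'/\rho$, where $\|d'\|\le2\Lambda$. The value $\mathcal L_{\rho'}(x^+,Ax^+-d'/\rho',\gamma)$ is Lipschitz in $1/\rho'$. Therefore
$$
Q^+\le\mathcal L_\rho(x^+,\phi,\gamma)+O(\nu).
$$
Also $\mathcal L_\rho(x,\phi,\gamma)=Q+\|d\|^2/\rho$. The function $\mathcal L_\rho(\cdot,\phi,\gamma)$ has gradient $g+b$ at $x$, and its gradient is $(L+\rho\sigma^2)$-Lipschitz. Applying the descent inequality to the step $-\eta Sv$ gives (4).

For (5), substituting $v=g+\omega b$ gives
$$
\begin{aligned}
B={}&[1-(2\omega+\chi)r]\|g\|^2+[2\omega-\chi r(1+\omega)]\langle g,b\rangle+[(1-r)\omega^2-\chi r\omega]\|b\|^2\\
&+\frac{\chi ra\sigma^2}2\|v\|^2-\frac\delta{2a}\|d\|^2 .
\end{aligned}
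$$
The first bracket is at most $-\delta/2$, the second lies in $[0,2\omega]$, and the third is at most $\omega^2$. Use $a\sigma^2\le\delta/8$ and $2\omega\|g\|\|b\|\le\frac\delta8\|g\|^2+\frac{8\omega^2}\delta\|b\|^2$ to get
$$
B\le-\frac\delta4\|g\|^2+\Big(\frac{10\omega^2\sigma^2}\delta-\frac\delta{2a}\Big)\|d\|^2 .
$$
Condition (C3) now gives (5). ∎

### A.2. The Shifted Envelope

Put $s=\theta\gamma^-/\rho=O(\eta^2)$ and define
$$
P=\min_u\Big\{f(u)+h(Au-s)+\frac{\|u-y\|^2}{2\mu}\Big\},\qquad V=P+\frac\theta{2\rho}\|\gamma^-\|^2+\frac{\chi\theta}2(Q-P).
$$

**Lemma 2.** *We have $D_t\le C$, $\ |D_{t+1}-D_t|\le C\eta_t$, and*
$$
|V_t-F_\mu(x_t)|+|V_{t+1}-V_t|\le C\eta_t(D_t+\eta_t),\tag{6}
$$
$$
\mathbb E_tV_{t+1}\le V_t-c\eta_tD_t^2-c\eta_t^2R_t^2+C\nu_t^2/\eta_t .\tag{7}
$$

*Proof.* **Step 1: comparison with $F_\mu$.** The optimality condition for $\hat x$ gives $(1-\mu L)D\le G+\sigma\Lambda$. The bound on $D^+-D$ follows from $x^+-x=O(\eta)$.

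Let $\hat u$ attain the minimum in $P$, and put $w=x-\hat u$. The objective defining $P$ is $3\ell$-strongly convex. Setting $s=0$ changes it uniformly by at most $\Lambda\|s\|=O(\eta^2)$. This changes its minimum by $O(\eta^2)$ and its minimizer by $O(\eta)$. Since $y-x=O(\eta)$,
$$
w=\mu\nabla F_\mu(x)+O(\eta),\qquad P=F_\mu(x)+O(\eta D+\eta^2).\tag{8}
$$
Also $0\le F(x)-F_\mu(x)\le F(x)-F(\hat x)\le CD$. It follows that
$$
-C\eta\le Q-P\le C(D+\eta).\tag{9}
$$
These estimates and the smoothness of $F_\mu$ prove (6).

**Step 2: a candidate for $P^+$.** Let $\hat\varphi=A\hat u-s$, and move both minimizing variables toward the current iterate:
$$
u'=\hat u+\theta w,\qquad\varphi'=\hat\varphi+\theta(\phi-\hat\varphi).
$$
The shift was chosen so that
$$
Au'-\varphi'=(1-\theta)s+\theta d/\rho=\theta\gamma/\rho-\theta s=s^++O(\eta\nu).
$$
Therefore
$$
P^+\le f(u')+h(\varphi')+\frac{\|y^+-u'\|^2}{2\mu}+O(\eta\nu).
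$$
Weak convexity along the segment, followed by the subgradient inequality at $\phi$, gives
$$
h(\varphi')\le h(\hat\varphi)+\theta\langle\gamma,\phi-\hat\varphi\rangle+\theta\kappa\|\phi-\hat\varphi\|^2 .
$$
In the same way, $f(u')\le f(\hat u)+\theta\langle\nabla f(x),w\rangle+\theta L\|w\|^2$. Since $\phi-\hat\varphi=Aw-d/\rho+s$,
$$
f(u')+h(\varphi')\le f(\hat u)+h(\hat\varphi)+\theta\langle g,w\rangle-\frac\theta\rho\langle\gamma,d\rangle+2\ell\theta\|w\|^2+O(\eta^3).
$$
Now apply (3) with $u=u'$. We have $x-u'=(1-\theta)w$, and since $w=O(1)$,
$$
\|y-u'\|^2=\|y-\hat u\|^2-2\theta\|w\|^2+O(\eta^2\|w\|).
$$
The terms $\theta\langle g,w\rangle$ cancel. Using $1/\mu=4\ell$, we obtain
$$
\mathbb E_tP^+\le P-2\ell\theta\|w\|^2-\frac\theta\rho\langle\gamma,d\rangle+\frac{\theta\eta}2B_1+O\big((\|w\|+\eta)\nu\big).\tag{10}
$$

**Step 3: combination.** Monotonicity of the schedule and the lower bound in (9) give
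$$
V^+\le\Big(1-\frac{\chi\theta}2\Big)P^++\frac{\chi\theta}2Q^++\frac\theta{2\rho}\|\gamma\|^2+O(\eta\nu).
$$
Insert (4) and (10). The factor $1-\chi\theta/2$ is at least $1/2$, and it changes terms of order $\eta^2$ by $O(\eta^3)$. Using $\|\gamma\|^2-\|\gamma^-\|^2=2\langle\gamma,d\rangle-\|d\|^2$, we get
$$
\mathbb E_tV^+\le V-\ell\theta\|w\|^2+\frac{\theta\eta}2B+C(\|w\|+\eta)\nu .
$$
Since $\nu\ge\eta^2$, the last term is at most $\frac12\ell\theta\|w\|^2+C\nu^2/\eta$. Now (5) and (8) give (7). ∎

### A.3. Details of the Proof of Theorem 1

We have $\nu_t\le C\eta_t^2(1+\rho_{t+1}-\rho_t)$. By (6), $V_0\le F(x_0)+C$ and $V_T\ge-C$. Take expectations in (7) and sum over $t<T$. ∎

## B. Proof of Theorem 2

From here on, constants may also depend on the problem and the schedule.

### B.1. Two Properties of SROF

**Lemma 3.** *For SROF, (C3) implies (C2). Moreover, there are a finite set $\mathcal C\subset\mathbb R$ and constants $\vartheta_0\in[1/2,1)$ and $C$ such that, for all $x$ and all $\vartheta\in[\vartheta_0,1)$,*
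$$
\min\{1,\operatorname{dist}(F_\mu(x),\mathcal C)\}^\vartheta\le C\|\nabla F_\mu(x)\|.\tag{11}
$$

*Proof.* Let $H_m=X_m^\top X_m/M$. When client $m$ moves, its gradient $G_m$ becomes $(I-\eta H_m)G_m-\eta H_m\xi$, where $\|\xi\|\le(1+2\omega)\sigma\Lambda$. We have $\eta L\le1$. In an eigenbasis of $H_m$, each new row is therefore a convex combination of the old row and a row of $-\xi$. This proves (C2).

For (11), put $D=\|\nabla F_\mu(x)\|$. We may assume that $D$ is below any fixed positive constant. Choose $t_*$ beyond which both penalties are constant, and let $J=\{i:\|(A\hat x)_i\|\le t_*\}$. Define $F_J$ by replacing the penalty terms outside $J$ with their constant values. Then $F=F_J$ near $\hat x$.

Let $X=\operatorname{diag}(X_1,\dots,X_M)$. The function $F_J$ is invariant under translations in $N_J=\ker X\cap\ker A_J$. Since $\|\nabla f(\hat x)\|\le D+\sigma\Lambda$, both $X\hat x$ and $A_J\hat x$ are bounded. The projection $u$ of $\hat x$ onto $N_J^\perp$ thus lies in a fixed compact ball, with $F_J(u)=F(\hat x)$ and $\operatorname{dist}(0,\partial F_J(u))\le D$.

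Each $F_J$ is continuous and semialgebraic. By Bolte et al. (2007, Theorem 3.1), each stationary point $\bar u$ has a neighborhood on which
$$
|F_J-F_J(\bar u)|^{\vartheta'}\le C\operatorname{dist}(0,\partial F_J)
$$
for some $\vartheta'<1$. Every other point has a neighborhood on which $\operatorname{dist}(0,\partial F_J)$ is bounded away from zero. Take a finite subcover of the ball for each $J$, and let $\mathcal C$ contain zero and the resulting values $F_J(\bar u)$. Since $F_\mu(x)=F(\hat x)+\mu D^2/2$, (11) follows. ∎

### B.2. Movement over a Window

The schedule in Theorem 2 has bounded increments, so $\nu_t\le C\eta_t^2$. Let $\tau_t=\sum_{j<t}\eta_j$ and
$$
O_k=\max\{\|x_t-x_k\|:t\ge k,\ \tau_t\le\tau_k+3\}.
$$

**Lemma 4.** $\mathbb E_kO_k\le C(D_k+\eta_k)$.

*Proof.* Let $u=\hat x_k$. Choose $\hat\gamma\in\partial h(Au)$ with $\nabla f(u)+A^\top\hat\gamma=\nabla F_\mu(x_k)$. For $t$ in the window, define
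$$
N_t=\frac{\|y_t-u\|^2}{2\mu}+\frac{\theta_t}{2\rho_t}\|\gamma_{t-1}-\hat\gamma\|^2+\frac{\chi\theta_t}2\big(Q_t-F(u)\big)+K(D_k^2+\eta_k^2).
$$
On the window $\|x_t-u\|\le C$, so $|Q_t-F(u)|\le C(\|x_t-u\|+\eta_t)$. For a large constant $K$ we therefore have
$$
N_t\asymp\|x_t-u\|^2+D_k^2+\eta_k^2 .
$$
Weak convexity of $f$ and $h$, together with $Ax=\phi+d/\rho$, gives
$$
\langle g,x-u\rangle\ge\frac{\langle\gamma-\hat\gamma,d\rangle}\rho-D_k\|x-u\|-2\ell\|x-u\|^2-C\eta^2 .
$$
Combine this with (3), (4) and the identity
$$
\|\gamma-\hat\gamma\|^2-\|\gamma^--\hat\gamma\|^2=2\langle\gamma-\hat\gamma,d\rangle-\|d\|^2 .
$$
Replacing $\theta^+$ by $\theta$ in $N^+$ costs $O(\eta^2(\|x-u\|+\eta))$. We obtain
$$
\mathbb E_tN^+\le N+\frac{\theta\eta}2B+C\eta\big(\|x-u\|^2+D_k^2+\eta^2\big)\le(1+C\eta)N .
$$
Thus $e^{-C(\tau_t-\tau_k)}N_t$ is a nonnegative supermartingale on the window. The maximal inequality gives $\mathbb P_k(\max_tN_t\ge z^2N_k)\le C/z^2$. Integrating over $z$ yields
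$$
\mathbb E_k\max_t\sqrt{N_t}\le C\sqrt{N_k}\le C(D_k+\eta_k),
$$
which proves the lemma. ∎

### B.3. Details of the Proof of Theorem 2

**Step 1: the values converge.** We have $\sum_t\eta_t^3<\infty$. By (7) and the supermartingale convergence theorem, almost surely $V_t\to V_\infty$ and $\sum_t\eta_tD_t^2<\infty$. Hence $\liminf D_t=0$. By (6) and (11), $F_\mu(x_t)\to V_\infty\in\mathcal C$.

**Step 2: almost surely, $V_\infty\le V_k+k^{-1/2}$ for all large $k$.** Let $\xi_t=V_{t+1}-\mathbb E_tV_{t+1}$. By (6) and Hoeffding's lemma,
$$
\mathbb E_te^{z\xi_t}\le\exp\{C_1z^2(\eta_t^2D_t^2+\eta_t^4)\}.
$$
Take $z=c/(C_1\eta_k)$, with $c$ from (7), and apply the maximal inequality to the resulting exponential supermartingale. Except with probability $\exp(-c'k^{\alpha-1/2})$, for all $n>k$,
$$
\sum_{t=k}^{n-1}\xi_t\le\tfrac12k^{-1/2}+c\sum_{t=k}^{n-1}(\eta_tD_t^2+\eta_t^3).
$$
On this event, (7) gives $V_n\le V_k+\frac12k^{-1/2}+Ck^{1-3\alpha}$. Since $\alpha>1/2$, the Borel–Cantelli lemma proves the claim.

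**Step 3: almost surely, $\sum_t\eta_tD_t<\infty$.** Choose $\vartheta\in[\vartheta_0,1)$ with $\alpha+\vartheta/2>1$. Let $\epsilon_1<1$ be a positive number smaller than half of every gap in $\mathcal C$. Fix $c_*\in\mathcal C$ and a large $k$, and put
$$
Z_t=V_t+2t^{-1/2}-c_*.
$$
Let $T_*$ be the first $t\ge k$ at which $Z_t<t^{-1/2}$ or $|F_\mu(x_t)-c_*|>\epsilon_1$.

We have $\eta_t=o(t^{-1/2})$. For $k\le t<T_*$, the estimates (6), (7) and (11) therefore give
$$
Z_{t+1}>0,\qquad\mathbb E_tZ_{t+1}\le Z_t-c\eta_tD_t^2,\qquad Z_t^\vartheta\le C(D_t+t^{-\vartheta/2}).
$$
By concavity,
$$
\mathbb E_tZ_{t+1}^{1-\vartheta}\le Z_t^{1-\vartheta}-\frac{c\eta_tD_t^2}{D_t+t^{-\vartheta/2}}\le Z_t^{1-\vartheta}-c\eta_t(D_t-t^{-\vartheta/2}).
$$
Since $\sum_t\eta_tt^{-\vartheta/2}<\infty$, the sum $\sum_{k\le t<T_*}\eta_tD_t$ has finite expectation. By Steps 1 and 2, almost every path has $T_*=\infty$ for some pair $(k,c_*)$. There are countably many pairs, so the claim follows.

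**Step 4: the iterates converge.** By Step 3 and $\alpha>1/2$, the partial sums $\Sigma_k=\sum_{j\le k}\eta_j(D_j+\eta_j)$ are almost surely bounded. Lemma 4 gives
$$
\mathbb E\sum_k\eta_kO_k\mathbf 1\{\Sigma_k\le n\}\le Cn\quad\text{for every }n.
$$
Hence $\sum_k\eta_kO_k<\infty$ almost surely.

The set $\{x_t:j+1\le\tau_t\le j+3\}$ has diameter at most $2O_k$ for every $k$ with $\tau_k\in[j,j+1)$. For large $j$, the step sizes of these indices $k$ sum to at least $1/2$. The diameters are therefore summable in $j$. Consecutive sets overlap for large $j$, so $(x_t)$ is Cauchy. Its limit is stationary because $\liminf D_t=0$. ∎

## C. Proof of Theorem 3

### C.1. Sufficiency

Since $\rho_t\to\infty$, (C3) holds from some round on, and we restart the analysis there. For any nondecreasing schedule, $\nu_t^2/\eta_t\le2\eta_t^3+2(\eta_t-\eta_{t+1})$. By Lemma 2, for a suitable $C$ the sequence $W_t=V_t+C\eta_t$ satisfies
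$$
W_{t+1}\le W_t-\eta_t(cD_t^2-C\eta_t^2),\qquad W_t-F_\mu(x_t)\to0,\qquad W_{t+1}-W_t\to0 .
$$
By (11), $W_t$ eventually decreases whenever it is at least a given positive distance from $\mathcal C$. It is therefore bounded above, and it crosses each level outside $\mathcal C$ upward only finitely often. It is also bounded below, so it converges.

Suppose $D_k\ge2\epsilon$ infinitely often. We have $|D_{t+1}-D_t|\le C\eta_t$ and $\sum_t\eta_t=\infty$. Each such $k$ is thus followed by a stretch of total step size at least $c\epsilon$ on which $D_t\ge\epsilon$. For large $k$, $W_t$ falls by at least $c\epsilon^3$ on this stretch, which contradicts its convergence. Hence $D_t\to0$.

### C.2. Necessity of a Divergent Sum

Suppose $\sum_t\eta_t<\infty$. Take $M=p=q=1$ and $f(x)=Lx^2/2$ with $L\sum_t\eta_t\le1/2$. Let $\gamma_{-1}=0$ and $x_0>2\lambda/\kappa$. By induction, $\gamma_t=0$ and
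$$
x_t=x_0\prod_{j<t}(1-L\eta_j)\ge x_0/2.
$$
The limit lies in the flat part of MCP and is not stationary.

### C.3. Necessity of an Unbounded Schedule

Let $\rho_t\uparrow\bar\rho<\infty$. By scaling we may take $\kappa=\lambda_1=\lambda_2=1$. In this subsection $x=(x^1,x^2)\in\mathbb R^2\times\mathbb R^2$, and the subscript $i$ indexes the three rows of $A$. Up to row order, signs and an additive constant, SROF with $X_1=X_2=\sqrt{5.8}$ has
$$
Ax=(x^1,\ x^2-x^1,\ x^2),\qquad f(x)=\tfrac{2.9}2\|x\|^2-\langle\beta,x\rangle,
$$
where $\beta$ is a fixed nonzero multiple of the response vector.

For small $\varepsilon>0$ put
$$
\xi=\big((1,\varepsilon),(2,0)\big),\qquad u_i=\frac{(A\xi)_i}{\|(A\xi)_i\|},\qquad\beta^0=A^\top u .
$$
The vectors $u_1,u_2$ are linearly independent, so
$$
(Ax)_i\in\mathbb Ru_i\ \text{ for all }i\quad\Longrightarrow\quad x\in\mathbb R\xi.\tag{12}
$$
We first fix $\varepsilon$ small. We then take any $\beta$ sufficiently close to $\beta^0$ with $\langle\beta-\beta^0,\xi\rangle>0$.

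**Step 1: a one-point inequality.** We claim that for all $x,\phi$ and all $\gamma\in\partial h(\phi)$,
$$
2.9\|x\|^2+\langle\gamma-u,\phi\rangle\ge0.05\|x\|^2-95\|Ax-\phi\|^2.\tag{13}
$$
Write $n=\|\phi_i\|$ and $\langle u_i,\phi_i\rangle=nk$ with $|k|\le1$. Checking $n\le1$ and $n\ge1$ separately gives
$$
\langle\gamma_i-u_i,\phi_i\rangle=n(1-n)_+-nk\ge-n^2k_+ .
$$
Hence $\langle\gamma-u,\phi\rangle\ge-N(\phi)$, where $N(\phi)=\frac12\sum_i(\|\phi_i\|^2+\langle u_i,\phi_i\rangle_+^2)$.

For real $j,k$ we have
$$
j_+^2+(k-j)_+^2+k_+^2\le\tfrac{3+\sqrt5}2(j^2+k^2).
$$
Indeed, if all three terms are positive, the constant $2$ suffices. Otherwise at most two squares remain, and the largest eigenvalue of their sum is at most $(3+\sqrt5)/2$.

Since $\|A\|^2=3$, this gives $N(Ax)\le2.81\|x\|^2$ at $\varepsilon=0$, and $N(Ax)\le2.82\|x\|^2$ for small $\varepsilon$. The function $\sqrt N$ is sublinear and at most the norm. Thus
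$$
N(\phi)\le\big(\sqrt{2.82}\,\|x\|+\|Ax-\phi\|\big)^2\le2.85\|x\|^2+95\|Ax-\phi\|^2,
$$
which proves (13).

**Step 2: there is exactly one stationary point.** A global minimizer exists by coercivity. The origin is not stationary, because the derivative there in direction $\xi$ is $\langle\beta^0-\beta,\xi\rangle<0$. Any stationary $x$ with multiplier $\gamma$ satisfies
$$
2.9\|x\|^2+\langle\gamma-u,Ax\rangle=\langle\beta-\beta^0,x\rangle .
$$
By (13), $\|x\|\le20\|\beta-\beta^0\|$. The same identity then gives
$$
\sum_i\big(\|(Ax)_i\|-\langle u_i,(Ax)_i\rangle\big)\le3\|x\|^2+\|\beta-\beta^0\|\|x\| .
$$
By (12), $x\to0$ and $x/\|x\|\to\xi/\|\xi\|$ as $\beta\to\beta^0$, uniformly over stationary points. In particular $\gamma\to u$.

For small $x$ near this ray,
$$
\nabla^2F(x)=2.9I-A^\top A+\|x\|^{-1}\mathcal H(x/\|x\|),
$$
where $\mathcal H\succeq0$ is the Hessian of $\sum_i\|(Ax)_i\|$. By (12), the kernel of $\mathcal H(\xi/\|\xi\|)$ is $\mathbb R\xi$, and $2.9\|\xi\|^2>\|A\xi\|^2$. So for some $K$ the matrix $2.9I-A^\top A+K\mathcal H$ is positive definite at $\xi/\|\xi\|$ and at all nearby directions.

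Hence $F$ is strictly convex on a small truncated convex cone around $\xi$. For $\beta$ near $\beta^0$, this cone contains all stationary points. There is thus exactly one, $x^*$. All $(Ax^*)_i$ are nonzero, so its multiplier $\gamma^*$ is unique.

**Step 3: the fixed point is unstable.** One round is the map $T_{\rho,\beta}(x,\gamma^-)=(x^+,\gamma)$ given by
$$
\zeta=\gamma^-+\rho Ax,\qquad\gamma_i=\Gamma(\zeta_i),\qquad x^+=x-\eta\big(2.9x-\beta+A^\top(2\gamma-\gamma^-)\big),
$$
where
$$
\Gamma(\zeta)=\zeta\ \ \text{ if }\|\zeta\|\le1,\qquad\Gamma(\zeta)=\frac{\rho-\|\zeta\|}{\rho-1}\,\frac\zeta{\|\zeta\|}\ \ \text{ if }1<\|\zeta\|<\rho .
$$
The point $z^*=(x^*,\gamma^*)$ is fixed for every $\rho$, and all its rows lie in the second branch.

Take $\rho=\bar\rho$. As $\beta\to\beta^0$ and then $\varepsilon\to0$, each $D\Gamma(\zeta_i^*)$ tends to $\operatorname{diag}(-1/(\rho-1),1)$. Let $e=((1,0),(-1,0))$, so that $A^\top Ae=3e$. The limiting Jacobian preserves the span of $(e,0)$ and $(0,Ae)$. It has an eigenvalue $z$ there whenever
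$$
z-1+\eta\Big(2.9-\frac{3\rho(2z-1)}{(\rho-1)z+1}\Big)=0 .
$$
The left side equals $-0.1\eta$ at $z=1$ and tends to $+\infty$, so there is a root $z>1$. By continuity, for our choice of $\varepsilon$ and $\beta$, the Jacobian $J=DT_{\bar\rho,\beta}(z^*)$ has an eigenvalue of modulus greater than one.

**Step 4: a trapping region.** Consider $T_{\bar\rho,\beta^0}$, and define
$$
\|(x,\gamma)\|_*^2=\frac{\|x\|^2}\eta+2\langle Ax,\gamma\rangle+\frac{\|\gamma\|^2}\rho\ge0.8\Big(\frac{\|x\|^2}\eta+\frac{\|\gamma\|^2}\rho\Big).
$$
The inequality uses $a\|A\|^2\le1/40$. The update equations give
$$
\big\langle(x^+,\gamma-u),(x^+-x,d)\big\rangle_*=-2.9\langle x^+,x\rangle-\langle\gamma-u,\phi\rangle .
$$
Hence $E(x,\gamma^-)=\|(x,\gamma^--u)\|_*^2+2.9\|x\|^2$ satisfies
$$
E^+-E=-2\big(2.9\|x\|^2+\langle\gamma-u,\phi\rangle\big)+2.9\|x^+-x\|^2-\|(x^+-x,d)\|_*^2 .
$$
By (13) and $\rho\ge250$, this is negative unless $x=x^+=0$ and $d=0$. In that case $A^\top\gamma=A^\top u$ with $\|\gamma_i\|\le1$. Pairing with $\xi$ forces $\gamma^-=\gamma=u$.

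So $T_{\bar\rho,\beta^0}$ maps every ellipsoid $\mathcal K=\{E\le c_0\}$, $c_0>0$, into its interior. Choose $c_0$ so small that $\|\zeta_i\|\le2$ on $\mathcal K$ for all $\rho\le\bar\rho$. By compactness, $T_{\rho,\beta}\mathcal K\subset\mathcal K$ for $(\rho,\beta)$ near $(\bar\rho,\beta^0)$. Also $z^*$ is interior to $\mathcal K$ and is fixed by the finitely many earlier maps. All orbits that start close enough to $z^*$ therefore remain in $\mathcal K$.

**Step 5: almost no orbit converges to $z^*$.** In the coordinates $(x,\zeta)$, the derivative of $T_{\rho_t,\beta}$ is block triangular. Its diagonal blocks are $(1-2.9\eta_t)I-aA^\top A$ and the $D\Gamma(\zeta_i)$. On $\mathcal K$ these are invertible, apart from the null set where some $\|\zeta_i\|=1$. Preimages in $\mathcal K$ of null sets are thus null.

Split the space into the unstable and center-stable subspaces of $J$. Choose norms on them and $\iota>0$ so that $J$ expands the first by at least $1+4\iota$ and the second by at most $1+\iota$. Use the maximum of the two norms. On a small ball around $z^*$, the map $T_{\rho_t,\beta}-J$ is $\iota$-Lipschitz for all large $t$.

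Consider two distinct orbits that stay in this ball from a large time $k$ on. If the unstable component of their difference were the larger one, it would remain the larger one and grow by a factor of at least $1+3\iota$ per round. This is impossible. The time-$k$ positions of all such orbits therefore lie on a Lipschitz graph over the center-stable subspace, which is a null set. Pulling back to time zero and taking the union over $k$ proves the claim.

**Step 6: conclusion.** Suppose an orbit in $\mathcal K$ has $D_t\to0$. By Step 2, $x_t\to x^*$. With $\phi^*=Ax^*$ we have $d_t=\rho_t(\phi^*-\phi_t)+o(1)$. Weak convexity gives
$$
\|\gamma_t-\gamma^*\|^2-\|\gamma_{t-1}-\gamma^*\|^2\le-(\rho_t^2-2\rho_t)\|\phi_t-\phi^*\|^2+o(1).
$$
The function $h$ is smooth near $\phi^*$ and has bounded subgradients, so $\|\gamma_t-\gamma^*\|\le C\|\phi_t-\phi^*\|$. It follows that $\gamma_t\to\gamma^*$, so the orbit converges to $z^*$. By Step 5, this happens only from a null set of starting points. ∎

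## D. Proof of Theorem 4

### D.1. Part (a)

Here $\mu=1/4$. We give one example for each term in the maximum.

First let $h=0$, $\gamma_{-1}=0$ and $s^2=\min\{1/4,\rho/(2aT)\}$. Let $f(x)=x^2/2$ for $|x|\le s$ and $f(x)=s|x|-s^2/2$ otherwise. Start at $x_0=1/s$. For $t<T$ we have $x_t\ge1/(2s)\ge2s$, so $D_t=s$.

Next let $A=\rho^{-1/2}$ and $h=|\cdot|$. Let $f(x)=1-x^2/2$ for $|x|\le1$ and $f(x)=(2-|x|)_+^2/2$ otherwise. Define $\varpi\in(0,0.2)$ by $4\sin^2(\varpi/2)=a/\rho$. While $\phi_t=0$ and $|x_t|\le1$, the iteration reads
$$
\gamma_t=\gamma_{t-1}+\rho Ax_t,\qquad x_{t+1}=x_t-\eta A\gamma_t .
$$
It has the solution
$$
\gamma_t=\sin(\varpi t),\qquad x_t=\frac{\sqrt a}\rho\cos\big(\varpi(t-\tfrac12)\big),
$$
and $|\gamma_t|\le1$ confirms that $\phi_t=0$. Since $4|x_t|\le A$, we have $\hat x_t=0$ and $D_t=4|x_t|$. The mean of the squared cosine over $0\le t<T$ is bounded below by an absolute constant. Hence the mean of $D_t^2$ is at least $ca/\rho^2$. ∎

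### D.2. Part (b)

**The problem.** Take $N$ clients with scalar blocks, where $N$ is a large power of two. Let $f=0$, $h=\|\cdot\|$ and $A=H\operatorname{diag}(\sigma_j)H^\top$. Here $H$ is an orthogonal matrix with entries $\pm N^{-1/2}$, and the $\sigma_j\in[1/2,1]$ are rationally independent.

Put $\varepsilon=\sqrt{ar}$, $u_t=\rho x_t/\varepsilon$ and $z_t=(u_t,\gamma_t)$. With $\Pi$ the projection onto the unit ball, the iteration is
$$
u^+=u-\varepsilon r^{-1}SA(\gamma+\omega d),\qquad\gamma^+=\Pi(\gamma+\varepsilon Au^+).
$$
It does not involve $\rho$.

**Drift of the logarithmic energy.** If $\|\gamma\|<1$, then $d=\varepsilon Au$. For $0<\|z\|\le1/4$ and small $\varepsilon$ the step is therefore linear. Taylor expansion gives
$$
\mathbb E_t\log\|z^+\|^2-\log\|z\|^2=\varepsilon^2\Psi(z)+O(\varepsilon^3),
$$
where
$$
\Psi(z)=\frac{(1-2\omega)\|Au\|^2+(r^{-1}-2)\|A\gamma\|^2}{\|z\|^2}-\frac{2(1-r)}r\,\frac{\sum_mu_m^2(A\gamma)_m^2}{\|z\|^4}.
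$$

**Averaging.** Let $\mathcal J(u,\gamma)=(-A\gamma,Au)$. The flow $e^{s\mathcal J}$ rotates the $j$th eigenplane at frequency $\sigma_j$. Along this flow, $\Psi$ is a trigonometric polynomial with bounded coefficients. By rational independence, its time average converges, uniformly in $z$, to its average over independent uniform phases.

Under the phase average, $\|Au\|^2$ and $\|A\gamma\|^2$ have the same mean, which is at least $\|z\|^2/8$. Each of $u_m$ and $(A\gamma)_m$ is a sum of independent symmetric terms whose squared amplitudes total at most $\|z\|^2/N$. Their fourth moments are thus at most $3\|z\|^4/N^2$. The phase average of $\Psi$ is therefore at least
$$
\frac{r^{-1}-1-2\omega}8-\frac6{rN},
$$
which is positive for large $N$. Fix such an $N$. Choose $T_0$ and $c_1>0$ so that $\bar\Psi(z)=T_0^{-1}\int_0^{T_0}\Psi(e^{s\mathcal J}z)\,ds\ge c_1$ for all $z\ne0$.

Define
$$
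\psi(z)=\int_0^{T_0}(1-s/T_0)\,\Psi(e^{s\mathcal J}z)\,ds,\qquad U(z)=\min\{0,\ \log\|z\|^2+\varepsilon\psi(z)\}.
$$
The function $\psi$ is smooth away from zero and homogeneous of degree zero. Integration by parts gives $\langle\nabla\psi,\mathcal Jz\rangle=\bar\Psi-\Psi$. Also $\mathbb E_tz^+=z+\varepsilon\mathcal Jz+O(\varepsilon^2\|z\|)$. For small $\varepsilon$ it follows that
$$
\mathbb E_tU(z^+)-U(z)\ge c_1\varepsilon^2/2\qquad\text{whenever }0<\|z\|\le1/4.\tag{14}
$$

**Conclusion.** For small $\varepsilon$ we always have $\|z^+\|\ge\frac12\min\{1,\|z\|\}$. This is immediate if $\|\gamma^+\|=1$. Otherwise $\gamma=\gamma^+-\varepsilon Au^+$, which gives the claim if $\|\gamma\|=1$. In the remaining case the step is linear and within $O(\varepsilon)$ of the identity.

Thus $z_t$ never vanishes, and the increments of $U$ are bounded below by a constant. Since $U\le0$, summing its expected increments and using (14) gives
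$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\|z_t\|>1/4)\ge c_2>0,
$$
with $c_2$ independent of $\rho$ and of the start.

Suppose $\|z_t\|>1/4$. If $\|\gamma_t\|=1$, then $R_t\ge1/2$. Otherwise $R_t^2=\|A\gamma_t\|^2+\varepsilon^2\|Au_t\|^2\ge\varepsilon^2/64$. The claim follows with $c=c_2\varepsilon^2/64$. ∎
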